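\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp \!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{t-1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Why is a local projection a weighted average\\ of causal effects? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Rambachan and Shephard's theorem that the local projection on a randomized assignment is a non-negatively weighted average of marginal causal effects. The proof fixes the potential outcomes and measures them from the mean assignment. One elementary identity, familiar from Stein's method, then gives the covariance, the variance and the sign of the weights. The original argument also exchanges an expectation and an integral without a supporting hypothesis. A counterexample shows that this exchange can fail. The proof given here covers every case in which the original formula is true, and yields a corrected formula in the others.
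\end{abstract}

\section{Introduction}

In this paper, I simplify the proof that local projections \citep{Jorda} have nonparametric causal meaning. The result is Theorem 3 of \citet{RS}, henceforth RS. It says that the slope from regressing a future outcome on a randomized assignment averages the marginal effects of that assignment, using non-negative weights that depend only on the assignment's distribution. I treat it as their main theorem because their results on filtered projections, two-stage least squares and local projection IV all rest on it.

First, I prove the theorem. With the potential outcomes held fixed, every quantity in the calculation is bounded. With effects measured from the mean assignment, each weight is the expectation of a non-negative random variable. A single chain of equalities then suffices, and independence is used once. The whole proof is Appendix \ref{app:main}, which relies on none of the other results below.

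Second, I settle a point about the statement. The formula of RS presumes that an expectation and an integral commute, and their listed hypotheses do not guarantee this. I give a system that meets those hypotheses, has local projection $3/4$, and has marginal average treatment effects equal to zero everywhere. The formula is always true with the expectation outside the integral. It is true in its original form under an integrability condition implied by the one that the original proof tacitly uses.

Finally, I record the conditional and instrumental variable versions, which need no further calculation.

The weights have a long history, and in econometrics they are due to \citet{Yitzhaki}. RS adapt an argument of \citet{AGI}, and \citet{GP} use the same expansion in cross-sections. \citet{KPM} work with the regression function under much weaker regularity conditions, and \citet{Vianna} writes out a recent proof along those lines. Neither of my two ingredients is new. The identity (\ref{eq:chain}), which I prove in full, is the $K$-function identity of Stein's method \citep[Section 2.3.1]{CGS}, and the normalized weight is, up to a shift, the zero-bias density of \citet{GR}. Conditioning on the potential outcomes is the standard design-based device, used for time series by \citet{BS}. What I add is their combination in this proof, together with Theorem \ref{thm:sharp}. The earlier proofs are already short, so the gain is modest: I remove steps from the proof of the causal theorem (Section \ref{sec:compare}), but I do not shorten the classical identity for a non-random function.

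\paragraph{Notation:} Paths are written $A_{1:t} := (A_1,\ldots,A_t)$, independence is written $\indep$, and $1\{\cdot\}$ is an indicator. Integrals without limits run over the interval $[a,b]$ in which the assignment lies.

\section{The Potential Outcome System and Marginal Causal Effects}

In the direct potential outcome system of RS, one unit receives a vector of assignments $W_t$ at each date. Every deterministic assignment path $w_{1:t}$ has a random potential outcome $Y_t(w_{1:t})$, and the observed outcome is $Y_t = Y_t(W_{1:t})$. The $\sigma$-algebra $\F$ is generated by the assignments and outcomes before date $t$. As in RS, the outcome may be taken to be scalar.\footnote{RS also impose an overlap condition, which I do not use. For an assignment supported on an interval it must be read as positivity of a conditional density, since uncountably many points cannot all have positive probability.}

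Fix a coordinate $k$, a date $t \ge 1$ and a horizon $h \ge 0$. Let $W := W_{k,t}$ and $\mu := \E[W]$. Write $Y(w)$ for the time-$(t+h)$ potential outcome when $W_{k,t}$ is set to $w$ and all other assignments keep their realized values. Thus $Y_{t+h} = Y(W)$. The derivative $Y'(w)$ is the \textit{marginal impulse causal effect}, and $\E[Y'(w)]$ is the \textit{marginal average treatment effect}.

\section{Estimands Based on Observed Assignments}

\subsection{Local Projection Estimand}

The local projection estimand and its weight function are
\[
LP_{k,t,h} := \frac{\Cov(Y_{t+h},W)}{\Var(W)}, \qquad
\omega(w) := \E\big[1\{w \le W\}(W-\mu)\big].
\]
RS denote $\omega(w)$ by $\E[G_t(w)]$. For bounded $W$, the estimand exists when $\E|Y_{t+h}|<\infty$ and $\Var(W)>0$. The conclusion of their Theorem 3 is that $\omega \ge 0$ and
\begin{equation}\label{eq:RS}
LP_{k,t,h} = \frac{\int \E[Y'(w)]\,\omega(w)\,dw}{\int \omega(w)\,dw}.
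\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $LP_{k,t,h}$ exists and that:
\begin{enumerate}
\item[i.] \underline{Range}: $W$ takes values in a bounded interval $[a,b]$.
\item[ii.] \underline{Differentiability}: $w \mapsto Y(w)$ is continuously differentiable on $[a,b]$.
\item[iii.] \underline{Independence}: $W \indep \{Y(w) \colon w \in [a,b]\}$.
\end{enumerate}
Then $\omega \ge 0$, $\int \omega(w)\,dw = \Var(W)$, and
\begin{equation}\label{eq:path}
LP_{k,t,h} = \frac{\E\left[\int Y'(w)\,\omega(w)\,dw\right]}{\int \omega(w)\,dw}.
\end{equation}
Hence Equation (\ref{eq:RS}) holds if and only if the expectation and the integral in the numerator of (\ref{eq:path}) commute. In particular, it holds whenever the weighted average converges absolutely, that is,
\begin{equation}\label{eq:abs}
\int \E|Y'(w)|\,\omega(w)\,dw < \infty.
\end{equation}
\end{theorem}

\noindent RS assume (i)--(iii). They further assume that $W$ has full support on $[a,b]$, that the differences $Y(w)-Y(\tilde w)$ are integrable, and that $\E[Y'(w)]$ is continuously differentiable. Theorem \ref{thm:main} needs none of these further conditions.

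Condition (\ref{eq:abs}) costs nothing relative to their proof. That proof exchanges expectation and integration for the integrand $Y'(w)G_t(w)$, where $G_t(w) = 1\{w \le W\}(W-\mu)$. By independence, the hypothesis of Fubini's theorem for this step is $\int \E|Y'(w)|\,\E|G_t(w)|\,dw<\infty$. This implies (\ref{eq:abs}), because $\omega(w) \le \E|G_t(w)|$.

\subsection{Links to Earlier Proofs}\label{sec:compare}

The proofs of Equation (\ref{eq:RS}) that I know follow one of two routes.

The first route, taken by RS, expands the random function $Y(\cdot)$ about the endpoint $a$. Independence is used once to discard $Y(a)$ and again to factor the integrand. The expansion is then repeated for the variance. Since the kernel $G_t(w)$ takes both signs, a third calculation with truncated means is used to show that $\omega \ge 0$. The proof in Appendix \ref{app:main} has one calculation in place of these three. Its kernel is non-negative by inspection, and the variance is the special case of a linear response.

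The second route passes to the regression function $g(w) = \E[Y_{t+h} \mid W=w]$ and shows that $\Cov(g(W),W) = \int g'(w)\omega(w)\,dw$. \citet{Heckman} does so by integrating by parts, which uses a density and the vanishing of boundary terms. \citet[Appendix A.1]{Vianna}, who treats a wider class of weights, expands $g$ about zero and handles the two half-lines separately. For the local projection on a centered shock, his kernel coincides with the one used here. To reach Equation (\ref{eq:RS}), this route must also identify $g(w)$ with $\E[Y(w)]$, show that $g$ is absolutely continuous, and show that $g'(w) = \E[Y'(w)]$. Fixing the potential outcomes replaces these steps with a single average. No regularity of $g$ is needed, and Equation (\ref{eq:path}) holds even when $g$ is discontinuous, as it is in the example below.

\subsection{Exchanging the Expectation and the Integral}

The next result explains why Theorem \ref{thm:main} distinguishes (\ref{eq:path}) from (\ref{eq:RS}). It plays no part in the proof of Theorem \ref{thm:main}.

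\begin{theorem}\label{thm:sharp}
Consider the systems that satisfy all the hypotheses listed in Theorem 3 of RS and in which $LP_{k,t,h}$ exists.
\begin{enumerate}
\item[a.] There is such a system in which $Y_{t+h}$ has finite moments of all orders, $\E[Y'(w)] = 0$ for every $w$, and $LP_{k,t,h} = 3/4$.
\item[b.] Equation (\ref{eq:RS}) holds in every such system for which $w \mapsto \E[Y(w)]$ is continuously differentiable.
\end{enumerate}
\end{theorem}

\noindent By part (a), no argument can obtain (\ref{eq:RS}) from the listed hypotheses alone. Part (b) offers an alternative to (\ref{eq:abs}): the original statement is correct once its differentiability assumption is extended to the mean potential outcome.

\subsection{Generalized and Filtered Projection Estimands}

Let $\hat W := \E[W \mid \F]$ and $\hat Y := \E[Y_{t+h} \mid \F]$. Define
\[
\hat\omega(w) := \E\big[1\{w \le W\}(W - \hat W) \mid \F\big],
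\]
computed from a regular conditional distribution of $W$ given $\F$.

\begin{corollary}\label{cor:cond}
Suppose that $\E|Y_{t+h}|<\infty$, that (i) and (ii) of Theorem \ref{thm:main} hold, and that (iii) holds conditionally on $\F$. Then $\hat\omega \ge 0$ and, wherever the denominators are positive,
\begin{align*}
\frac{\Cov(Y_{t+h},W \mid \F)}{\Var(W \mid \F)} &= \frac{\E\left[\int Y'(w)\,\hat\omega(w)\,dw \mid \F\right]}{\int \hat\omega(w)\,dw} \quad \text{almost surely},\\[4pt]
\frac{\E[(Y_{t+h}-\hat Y)(W-\hat W)]}{\E[(W-\hat W)^2]} &= \frac{\E\left[\int Y'(w)\,\hat\omega(w)\,dw\right]}{\int \E[\hat\omega(w)]\,dw}.
\end{align*}
\end{corollary}

\noindent When a numerator on the right stays finite with $|Y'|$ in place of $Y'$, its expectation moves inside the integral. This gives the formulas in Section 3.4 of RS.

\section{Estimands Based on Instruments}

Let $Z$ be an instrument with values in $[a,b]$, and put $\omega_Z(z) := \E[1\{z \le Z\}(Z-\E[Z])]$. Let $R_1(z)$ and $R_2(z)$ be the values that two variables would take if the instrument were set to $z$.

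\begin{corollary}\label{cor:iv}
Suppose that $R_1(Z)$ and $R_2(Z)$ are integrable and that:
\begin{enumerate}
\item[i.] \underline{Differentiability}: $R_1(\cdot)$ and $R_2(\cdot)$ are continuously differentiable on $[a,b]$.
\item[ii.] \underline{Independence}: $Z \indep \{R_i(z) \colon z \in [a,b]\}$ for $i=1,2$.
\item[iii.] \underline{Relevance}: $\Cov(R_2(Z),Z) \ne 0$.
\end{enumerate}
Then $\omega_Z \ge 0$ and
\[
\frac{\Cov(R_1(Z),Z)}{\Cov(R_2(Z),Z)} = \frac{\E\left[\int R_1'(z)\,\omega_Z(z)\,dz\right]}{\E\left[\int R_2'(z)\,\omega_Z(z)\,dz\right]}.
\]
Both expectations move inside the integrals if $\int \E|R_i'(z)|\,\omega_Z(z)\,dz<\infty$ for $i=1,2$.
\end{corollary}

\noindent Let $R_1$ be the time-$(t+h)$ outcome. Taking $R_2$ to be the assignment gives the IV estimand in Theorem 7 of RS. Taking $R_2$ to be a time-$t$ outcome gives the local projection IV estimand in their Corollary 2.

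\section{Conclusion}

For each fixed realization of the potential outcomes, the regression slope on a randomized assignment is a convex average of marginal effects. Expanding about the mean assignment shows this in one line. The weights are the same for every realization, so averaging gives the causal interpretation of the local projection. The only delicate step is moving that average inside the integral, which needs a condition such as (\ref{eq:abs}).

\appendix

\section{Proofs of Results for Observed Assignments}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $K(w) := (W-\mu)\big(1\{w \le W\} - 1\{w \le \mu\}\big)$. Its two factors never have opposite signs, and $\E[W-\mu]=0$, so $\omega(w) = \E[K(w)] \ge 0$. For any non-random $y \in C^1[a,b]$,
\begin{equation}\label{eq:chain}
\begin{split}
\E[(W-\mu)\,y(W)] &= \E\big[(W-\mu)\{y(W)-y(\mu)\}\big] \\
&= \E\left[\int y'(w)K(w)\,dw\right] = \int y'(w)\,\omega(w)\,dw.
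\end{split}
\end{equation}
The three equalities use $\E[W-\mu]=0$, the fundamental theorem of calculus, and Fubini's theorem for a bounded integrand.

Taking $y(w)=w$ gives $\Var(W) = \int \omega(w)\,dw$. By (iii), conditioning on $Y(\cdot)$ leaves the law of $W$ unchanged, so we may also take $y = Y(\cdot)$:\footnote{This is the usual substitution rule: if $A \indep B$ and $f$ is measurable with $\E|f(A,B)|<\infty$, then $\E[f(A,B) \mid B] = F(B)$, where $F(y) := \E[f(A,y)]$. Here $A=W$, $B=Y(\cdot)$ and $f(w,y) = (w-\mu)y(w)$. This $f$ is jointly measurable, being continuous in $w$ and measurable in $y$. Also $f(A,B) = (W-\mu)Y_{t+h}$ is integrable, because the estimand exists.}
\[
\E[(W-\mu)Y_{t+h} \mid Y(\cdot)] = \int Y'(w)\,\omega(w)\,dw.
\]
The left side is integrable with mean $\Cov(Y_{t+h},W)$, which proves (\ref{eq:path}). Equations (\ref{eq:RS}) and (\ref{eq:path}) differ only in the order of expectation and integration, and under (\ref{eq:abs}) the two orders agree by Fubini's theorem. $\Box$

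\begin{remark}[Unbounded assignments and kinks]
Since $K \ge 0$, Tonelli's theorem gives $\E\int_I |y'|K = \int_I |y'|\omega$ on any interval $I$. So (\ref{eq:chain}) holds as written when $W$ takes values in a possibly unbounded interval $I$ and has finite variance, $y$ is locally absolutely continuous on $I$, and $\int_I |y'|\omega<\infty$. Choosing $y$ to be the regression function recovers the representation in Proposition 1 of \citet{KPM}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}

(a) Let $W$ be uniform on $[-1,1]$. Let $N$ be independent of $W$, with $P(N=n) = p_n := 1/\{n(n+1)\}$ for $n \ge 1$. Choose a smooth non-decreasing $\phi \colon \mathbb{R} \to [0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\phi_0 := 0$, put $\phi_n(w) := \phi(2^n w)$ for $n \ge 1$, and define
\[
Y(w) := \frac{\phi_N(w) - \phi_{N-1}(w)}{p_N} \ \ge 0.
\]
Drawing an independent copy of $(W,N)$ at each date gives a direct potential outcome system in which only the current assignment matters. Take $h=0$. The function $Y(\cdot)$ is smooth and independent of $W$.

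For each fixed $w$, we have $\phi_n(w) = 1\{w>0\}$ and $\phi_n'(w)=0$ for all large $n$. The following sums therefore have finitely many non-zero terms, and they telescope:
\[
\E[Y(w)] = \sum_{n\ge1} \{\phi_n(w)-\phi_{n-1}(w)\} = 1\{w>0\}, \qquad
\E[Y'(w)] = \sum_{n\ge1} \{\phi_n'(w)-\phi_{n-1}'(w)\} = 0.
\]
In particular, each $Y(w)$ is integrable and $\E[Y'(w)]$ is continuously differentiable, so the hypotheses of RS hold.

On $[-1,1]$, the function $\phi_n-\phi_{n-1}$ lies in $[0,1]$ and vanishes outside $(0,2^{1-n}]$. Hence $\E[Y(W)^r] \le \sum_n p_n^{1-r}2^{-n}<\infty$ for every $r \ge 1$. Finally, independence gives $\Cov(Y(W),W) = \E[W1\{W>0\}] = 1/4$, while $\Var(W)=1/3$. The local projection is therefore $3/4$.

\medskip
\noindent (b) Write $g(w) := \E[Y(w)]$ and $m(w) := \E[Y'(w)]$. Independence gives $\E[Y_{t+h} \mid W] = g(W)$. Applying (\ref{eq:chain}) with $y=g$ then gives $\Cov(Y_{t+h},W) = \int g'(w)\omega(w)\,dw$. It remains to show that $g'=m$.

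The sets $\{w \colon \E|Y'(w)| \le n\}$, $n \ge 1$, are closed by Fatou's lemma. They cover $[a,b]$, because $m(w)$ exists and is finite for every $w$. By the Baire category theorem, every non-degenerate subinterval of $[a,b]$ contains a non-empty open interval $J$ on which $\E|Y'(w)|$ is bounded. For $u<v$ in $J$, Fubini's theorem gives
\[
g(v)-g(u) = \E\left[\int_u^v Y'(w)\,dw\right] = \int_u^v m(w)\,dw.
\]
Thus the continuous functions $g'$ and $m$ agree on a dense set, and so everywhere. $\Box$

\subsection{Proof of Corollary \ref{cor:cond}}

Let $\nu$ be the regular conditional distribution of $W$ given $\F$. By conditional independence, $\nu$ is also the conditional distribution of $W$ given $\F$ and $Y(\cdot)$. Applying the first paragraph of Appendix \ref{app:main} to each realization of $\nu$ gives $\hat\omega \ge 0$ and
\[
\Var(W \mid \F) = \int \hat\omega(w)\,dw, \qquad
\E[(W-\hat W)Y_{t+h} \mid \F, Y(\cdot)] = \int Y'(w)\,\hat\omega(w)\,dw.
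\]
Taking expectations given $\F$ yields the first formula. Taking unconditional expectations yields the second, since $\E[\hat Y(W-\hat W)]=0$. $\Box$

\section{Proofs of Results for Instruments}

\subsection{Proof of Corollary \ref{cor:iv}}

Relevance implies $\Var(Z)>0$. Apply Theorem \ref{thm:main} with $(Z,R_1)$ and then $(Z,R_2)$ in place of $(W,Y)$, and divide. $\Box$

\end{document}
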